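\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Construction}{Construction}

\begin{document}

\title{A Short Proof of the Efficiency Bounds for Variable-Length Extractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Bruck identified $1-\beta$ as the best efficiency with which a variable-length extractor with a short seed can draw random bits from a source of uncertainty $\beta<1$. We give a short, self-contained proof. For the upper bound, we generate the model from a uniform real number and freeze a fraction $\beta$ of its digits. This covers every model and every fixed error below one. For the lower bound, we count the leaves of one stopping tree. This covers an unknown nondegenerate biased coin, and any known model whose min-entropy grows faster than logarithmically. The growth condition is implicit in the original work and cannot be omitted. As in that work, reaching exactly $1-\beta$ uses a finite-length bound on the uncertainty; without one, we reach every smaller efficiency. The remaining case of the original claim, an unknown stationary ergodic model, is false. We refute it, and prove it for unknown non-atomic finite-state models instead.
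\end{abstract}

\begin{IEEEkeywords}
Randomness extraction, variable-length extractors, interval algorithm, universal coding.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the cost of producing $m$ almost-random bits from a stochastic process whose distribution is only approximately known. For ideal sources the question is classical. Von Neumann \cite{vN} treated a coin of unknown bias. Vembu and Verd\'u \cite{VV} determined the limits for an arbitrary known source, and Han and Hoshi \cite{HH} introduced the interval algorithm. Seroussi and Weinberger \cite{SW} found optimal algorithms for Markov sources with unknown parameters. Seeded extractors \cite{RT,GUV} tolerate far less structured sources, but their guarantee is in terms of min-entropy, which can be much smaller than entropy.

Zhou and Bruck \cite{ZB} combined the two approaches by letting a seeded extractor decide when to stop reading. Its \emph{efficiency} $\eta$ is the limiting ratio of $m$ to the entropy of the string it reads. They measure the imperfection of a source as follows.

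\begin{Definition}\label{def:d}
For a binary process $R$, let $R(x)$ be the probability that it begins with the string $x$. A source $R$ has \emph{uncertainty} $\beta$ with respect to a model $M$ if
$$d(R,M):=\limsup_{n\to\infty}\max_{|x|=n}\frac{\log (R(x)/M(x))}{\log (1/M(x))}\le\beta .$$
\end{Definition}

The main theorem of \cite{ZB} has two halves: no extractor has efficiency above $1-\beta$ on all sources of uncertainty $\beta$, and $1-\beta\le\eta\le1$ can be achieved. We prove the first half \cite[Theorems 6 and 7]{ZB} for every model and every fixed error $\epsilon<1$. The second half is stated there for three kinds of models. In each case the extractor is given a finite-length bound on the uncertainty, which is condition (\ref{eq:promise}) below.
\begin{itemize}
\item \emph{A known process} \cite[Theorems 8 and 9]{ZB}. We prove the claim when the min-entropy of the first $n$ bits of the model is $\omega(\log n)$. This is assumed tacitly in \cite{ZB}, and the claim can fail without it.
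\item \emph{An unknown biased coin} \cite[Theorems 13 and 14]{ZB}. We prove the claim for every bias $0<p<1$. The original restriction relating $p$ to the uncertainty is not needed.
\item \emph{An unknown stationary ergodic process} \cite[Theorems 17 and 18]{ZB}. This claim is false: an extractor that works on all such sources has efficiency $0$ on a fair coin. We prove it for non-atomic finite-state models instead.
\end{itemize}

The idea behind our upper bound can be seen in a small example.

\begin{Example}\label{ex:stuck}
Let $M$ be a fair coin, and let $R$ be a fair coin with every tenth bit stuck at a preset value. Then $d(R,M)=0.1$, and an extractor must read about $m/0.9$ bits of $R$. Choosing the preset values at random turns $R$ back into $M$. So the extractor reads as many bits of $M$, where its efficiency is at most $0.9$. \hfill$\Box$
\end{Example}

For a general model we freeze the digits of the real number that drives the interval algorithm \cite{HH}. This replaces the entropy optimization and the grouping of inputs in \cite{ZB}. Freezing digits is familiar from bit-fixing sources \cite{CGH} and from the construction of measures of prescribed dimension \cite{BP}. Working with the probabilities of individual inputs follows \cite{VV}.

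For the lower bound we stop when the maximum likelihood becomes small, or at a cut-off length. One count then serves for all the models, and no enumerative encoding or Stirling estimate is needed. For a known model the rule is essentially that of \cite{ZB}. Stopping by likelihood and counting by types are established tools in variable-to-fixed length coding \cite{Tun,MN,IK}, and truncated generators appear in \cite{SW}. We know of no other proof of the theorem of \cite{ZB}.

Section \ref{sec:pre} collects the background. Section \ref{sec:upper} proves the upper bound, and Section \ref{sec:lower} gives the construction that meets it. Section \ref{sec:ergodic} treats stationary ergodic models, and Section \ref{sec:end} compares our argument with the original one.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary. We fix $0<\epsilon<1$ and $0\le\beta<1$; the value $\beta=1$ would admit deterministic sources. A string, or a set of strings, also denotes the event that the process begins with it, or with one of them. The min-entropy of the first $n$ bits of $R$ is
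$$k_n(R)=\min_{|x|=n}\log\frac1{R(x)}.$$
The process is \emph{non-atomic} if no infinite sequence has positive probability, or equivalently if $k_n(R)\to\infty$. We call it \emph{regular} if $k_n(R)/\log n\to\infty$.

\subsection{Statistical Distance}

Write $U_m$ for a uniform element of $\{0,1\}^m$. The \emph{error} of a random $m$-bit string $Y$ is
$$\|Y-U_m\|=\max_{T\subseteq\{0,1\}^m}\big(P[Y\in T]-|T|2^{-m}\big).$$

\subsection{Seeded Extractors}

We use the standard fact that a random function is an extractor (see \cite{RT}), and include its proof.

\begin{Lemma}\label{lem:ext}
Let $S$ be a finite set with $|S|\ge2^m$, and let $2^d\ge\epsilon^{-2}\log(2|S|)$. There is a map $E:S\times\{0,1\}^d\to\{0,1\}^m$ such that $E(X,U_d)$ has error at most $\epsilon$ whenever each value of $X$ has probability at most $2^{-m}$.
\end{Lemma}

\begin{proof}
Choose $E$ uniformly at random. Put $K=2^m$ and $g_T(x)=P[E(x,U_d)\in T]$. By Hoeffding's inequality, the average of $g_T$ over a given $K$-subset of $S$ exceeds $|T|/K+\epsilon$ with probability at most $\exp(-2\epsilon^2K2^d)$. There are at most $(2|S|)^K$ choices of $T$ and the subset, so some $E$ avoids all these events. Finally, the mean of $g_T(X)$ is at most the average of the $K$ largest values of $g_T$.
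\end{proof}

\subsection{Variable-Length Extractors}

A \emph{variable-length extractor} is a sequence of maps
$$V_m:S_m\times\{0,1\}^{d_m}\to\{0,1\}^m,\qquad d_m=o(m),$$
where every infinite sequence has exactly one prefix in the \emph{input set} $S_m$. Thus $S_m$ is the set of leaves of a full binary tree, which is finite by K\"onig's lemma. The input $X_m$ is the prefix of the source that lies in $S_m$, and the seed is uniform and independent of it.

The extractor \emph{works on} $R$ if its output has error at most $\epsilon$ for all sufficiently large $m$. How large $m$ must be may depend on $R$. A set $A\subseteq S_m$ reaches at most $|A|2^{d_m}$ outputs, so for every source $R$,
\begin{equation}\label{eq:count}
\|V_m(X_m,U_{d_m})-U_m\|\ge R(A)-|A|\,2^{d_m-m}.
\end{equation}

\section{Efficiency and Uncertainty}\label{sec:upper}

\subsection{Efficiency}

Let $H_R(X_m)$ be the entropy of the input under $R$. The efficiency on $R$ is $\eta=\lim_m m/H_R(X_m)$. We do not assume that this limit exists. Our upper bounds on $\eta$ hold for the upper limit, and our lower bounds hold for the lower limit.

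\subsection{Sources and Uncertainty}

The condition $d(R,M)\le\beta$ says that, for each $\beta'\in(\beta,1)$,
$$R(x)\le M(x)^{1-\beta'}\quad\text{for all sufficiently long }x.$$
We use this form, which also makes sense when a probability vanishes. It has two immediate consequences.
\begin{enumerate}
\item[(i)] If $R$ is non-atomic and $R(x)\le CM(x)^{1-\beta}$ for a constant $C$ and all $x$, then $d(R,M)\le\beta$. Indeed, for each $\delta>0$, all long $x$ satisfy $R(x)^{1+\delta}\le R(x)/C$.
\item[(ii)] If one of $d(Q,R)$ and $d(R,M)$ is at most $0$ and the other is at most $\beta$, then $d(Q,M)\le\beta$.
\end{enumerate}

\subsection{The Upper Bound}

We first show that small sets of inputs are unlikely. If the error tends to zero, this is just (\ref{eq:count}), and the proof below can be skipped. Its purpose is to allow a constant error.

\begin{Lemma}\label{lem:small}
Suppose that an extractor works on every source of uncertainty $\beta$ with respect to $M$, and let $R$ be a non-atomic such source. If $A_m\subseteq S_m$ and $|A_m|=o(2^{m-d_m})$, then $R(A_m)\to0$.
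\end{Lemma}

\begin{proof}
Suppose not. By conditioning on a sparse sequence of the $A_m$, we build a source $Q$ with $d(Q,R)\le0$ and $Q(A_m)=1$ infinitely often. By (ii) the extractor works on $Q$, which contradicts (\ref{eq:count}).

A bounded sequence in $L^2(R)$ has a weakly convergent subsequence. So we may restrict $m$ to a subsequence along which the indicators of $A_m$ converge weakly to some $f$ with $\int f\,dR>0$. Choose $c\in(0,1)$ so small that $B=\{f>c\}$ has $R(B)\ge c$, and put $Q_1=R(\cdot\mid B)$.

Given $Q_j\le c^{-j}R$ concentrated on $B$, choose $n_j$ with $k_{n_j}(R)\ge j^2$, larger than all earlier $n_i$ and than the lengths in all earlier sets $A_{m_i}$. For each of the finitely many $z\in\{0,1\}^{n_j}$ with $Q_j(z)>0$, weak convergence gives
$$Q_j(A_m\mid z)\to \mathbb E_{Q_j}[f\mid z]>c.$$
Pick $m_j\ge j$ at which all these probabilities exceed $c$, and set
$$Q_{j+1}=\sum_z Q_j(z)\,Q_j(\cdot\mid z\cap A_{m_j}).$$
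Then $Q_{j+1}\le Q_j/c$, $Q_{j+1}(A_{m_j})=1$, and the law of the first $n_j$ bits is unchanged.

Hence one process $Q$ agrees with each $Q_j$ on the first $n_j$ bits, and $Q(A_{m_j})=1$ for all $j$. For $n_j\le|x|\le n_{j+1}$ we have $R(x)\le2^{-j^2}$, so
$$Q(x)\le c^{-j-1}R(x)\le R(x)^{1-O(1/j)}.$$
Thus $d(Q,R)\le0$.
\end{proof}

We now carry out Example \ref{ex:stuck} for an arbitrary model.

\begin{Theorem}\label{thm:upper}
Let $M$ be any process. If a variable-length extractor works on every $R$ with $d(R,M)\le\beta$, then $\eta\le1-\beta$ on one of these sources. If $M$ is non-atomic, this holds on $M$ itself.
\end{Theorem}

\begin{proof}
First let $M$ be non-atomic. Assign to each string $x$ a half-open interval $I_x$ of length $M(x)$, starting from $[0,1)$ and splitting $I_x$ into $I_{x0}$ and $I_{x1}$. Let $U$ be uniform on $[0,1)$. Mark digit positions so that $\lfloor\beta t\rfloor$ of the first $t$ are marked, for every $t$. Let $W$ be the sequence of marked binary digits of $U$. Freezing these digits at $w$, and leaving the others fair, defines a source
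$$R_w(x)=P[U\in I_x\mid W=w],\qquad\text{with }\mathbb E\,R_W=M.$$

Given $w$, the point $U$ is equally likely to lie in each of
$$N_t=2^{t-\lfloor\beta t\rfloor}\in\big[2^{(1-\beta)t},\,2\cdot2^{(1-\beta)t}\big]$$
dyadic cells of length $2^{-t}$. We use the following fact twice: a half-open interval meets at most two members of any family of disjoint half-open intervals that are at least as long as it is.

If $2^{-t-1}<M(x)\le2^{-t}$, then $I_x$ meets at most two cells, so
$$R_w(x)\le 2/N_t\le4M(x)^{1-\beta}.$$
Thus $R_w$ is non-atomic, and $d(R_w,M)\le\beta$ by (i).

Now take $t=\lfloor(m-d_m-\sqrt m)/(1-\beta)\rfloor$ and
$$A_m=\{x\in S_m: M(x)\ge2^{-t}\}.$$
Each cell meets at most two of the intervals $I_x$ with $x\in A_m$. So at most $2N_t=o(2^{m-d_m})$ members of $A_m$ have $R_w(x)>0$. Lemma \ref{lem:small}, applied to those members, gives $R_w(A_m)\to0$ for every $w$. Averaging over $w$ gives $M(A_m)\to0$, by bounded convergence. Therefore
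$$H_M(X_m)\ge t\,\big(1-M(A_m)\big)=(1-o(1))\frac m{1-\beta}.$$

Finally, let $M$ have atoms. It is not purely atomic, since its error would then tend to $1$ by (\ref{eq:count}). Its normalized non-atomic part $M'$ satisfies $d(M',M)\le0$ by (i). By (ii), the case already proved applies to $M'$.
\end{proof}

An extractor for a class of models must work for each model in the class. So the same bound holds when $M$ is an unknown coin or an unknown stationary ergodic process.

\section{Construction: Known Processes and Biased Coins}\label{sec:lower}

The constructions of \cite{ZB} are given numbers $\beta_m\in[0,1)$ with $\beta_m\to\beta$ such that, for large $m$,
\begin{equation}\label{eq:promise}
R(x)\le M(x)^{1-\beta_m}\quad\text{for all }x\in S_m.
\end{equation}
There this is written $d_p(R,M)\le\beta_p$. We use the same hypothesis. All our inputs have length at least $m$. Hence every source with $d(R,M)\le\beta$ satisfies (\ref{eq:promise}) for a suitable sequence $\beta_m\to\beta$, and also for any constant $\beta_m=\beta+\delta<1$ with $\delta>0$.

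\subsection{Construction}

\begin{Construction}\label{con}
Take a set $\mathcal G$ of models and a cut-off $n\ge m$, both of which may depend on $m$. Put
$$G(x)=\sup_{M\in\mathcal G}M(x),\qquad L=\frac m{1-\beta_m}.$$
\begin{enumerate}
\item Read $m$ bits. Keep reading until the string $x$ seen so far satisfies $G(x)\le2^{-L}$ or $|x|=n$.
\item Output $E(x,U_{d_m})$, where $E$ comes from Lemma \ref{lem:ext} with $S=S_m$ and the shortest seed allowed there. \hfill$\Box$
\end{enumerate}
\end{Construction}

\begin{Theorem}\label{thm:correct}
Suppose that $R$ satisfies (\ref{eq:promise}) for some $M\in\mathcal G$ with $k_n(M)\ge L$. Then Construction \ref{con} has error at most $\epsilon$, and $H_R(X_m)\ge m$.
\end{Theorem}

\begin{proof}
Either reason for stopping gives $M(x)\le2^{-L}$. So $R(x)\le2^{-m}$ for every input $x$, and Lemma \ref{lem:ext} applies.
\end{proof}

\subsection{Efficiency Analysis}

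The class $\mathcal G$ enters the analysis only through its Shtarkov sums \cite{Sht}, added over all lengths below the cut-off:
$$Z=\sum_{|x|<n}G(x).$$

\begin{Theorem}\label{thm:eff}
If $\log Z=o(m)$, then Construction \ref{con} has seed length $\log m+2\log(1/\epsilon)+O(1)$, and $\eta\ge1-\beta$ on every source.
\end{Theorem}

\begin{proof}
A full binary tree has one more leaf than it has internal nodes. Ours has $2^m-1$ internal nodes of length below $m$. Each of the others has $|x|<n$ and $G(x)>2^{-L}$, so there are at most $2^LZ$ of them. Since $L\ge m$,
$$H_R(X_m)\le\log|S_m|\le L+\log(1+Z)=\frac{m}{1-\beta}+o(m).$$
Both assertions follow.
\end{proof}

\begin{Corollary}\label{cor:main}
Let $M$ be a known regular process, or a coin of unknown bias $p\in(0,1)$. For suitable $\mathcal G$ and $n$, Construction \ref{con} works on every source that satisfies (\ref{eq:promise}) for large $m$, and
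$$1-\beta\le\eta\le1.$$
\end{Corollary}

\begin{proof}
By Theorems \ref{thm:correct} and \ref{thm:eff}, we need only $k_n(M)\ge L$ for large $m$, and $\log Z=o(m)$.

For a known process, take $\mathcal G=\{M\}$ and the least $n$ with $k_n(M)\ge L$. Then $Z=n\ge m$. Since $k_{n-1}(M)<L=O(m)$, regularity gives $\log n=o(m)$.

For a coin, let $\mathcal G$ consist of all coins and take $n=m^2$. Then $k_n(M)=\Omega(m^2)$. Strings of the same length and weight are equally likely under every coin, so together they contribute at most $1$ to $Z$. Hence $Z\le n^2$.
\end{proof}

If no sequence $\beta_m$ is available, take $\beta_m=\beta+\delta$. One extractor then works on all sources with $d(R,M)\le\beta$, and has $\eta\ge1-\beta-\delta$.

The second step can be made explicit as in \cite{ZB}. For each constant $\alpha\in(0,1)$, Guruswami, Umans and Vadhan \cite{GUV} give a polynomial-time map with seed length $O(\log(n/\epsilon))$ that turns any $n$-bit source of min-entropy $k$ into at least $(1-\alpha)k$ bits with error at most $\epsilon$. Take $k=\lceil m/(1-\alpha)\rceil$ and $L=k/(1-\beta_m)$, and pad the input with zeros to length $n$. The same proofs give $\eta\ge(1-\alpha)(1-\beta)$, with $\alpha$ arbitrarily small.

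Regularity says that the logarithm of the longest input length is $o(m)$. This is what \cite[Section III-A]{ZB} assumes in neglecting the seed. The next example shows that the assumption cannot be omitted.

\begin{Example}\label{ex:regular}
Let $\ell_j=(j!)^2$. Let $M$ consist of independent blocks, where block $j$ has length $2^{\ell_j}$ and contains a single $1$ at a uniform position. Consider any extractor that works on $M$, at $m=\ell_j/j$. The first $j-1$ blocks have $2^{o(m)}$ possible values. For each value, at most one input ends before the $1$ of block $j$. By (\ref{eq:count}), these inputs have total probability at most $\epsilon+o(1)$. Every other input has probability at most $2^{-\ell_j}$. So $H_M(X_m)\ge(1-\epsilon-o(1))jm$, and no positive efficiency is achieved. \hfill$\Box$
\end{Example}

\section{Approximately Stationary Ergodic Processes}\label{sec:ergodic}

\subsection{A Counterexample}

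Closeness to some stationary ergodic process turns out to be almost no restriction. We adapt a construction that Ryabko and Ryabko \cite{RR} applied to deterministic sequences in a prediction problem.

\begin{Theorem}\label{thm:false}
Every regular process $R$ satisfies $d(R,M)\le0$ for some stationary ergodic $M$. Consequently, if an extractor works on all sources of uncertainty $\beta$ with respect to stationary ergodic models, then its efficiency on a fair coin is $0$.
\end{Theorem}

\begin{proof}
Form a block by drawing a length $\ell$ with $P[\ell\ge n]=n^{-2}$ and taking the first $\ell$ bits of a fresh sample of $R$. Concatenate independent blocks. The current block and the position within it form an irreducible countable Markov chain, which is positive recurrent because $\mathbb E\ell=\pi^2/6<2$. Started from its stationary law, it emits a stationary ergodic process $M$.

A block starts at time $1$ with probability $1/\mathbb E\ell$. Hence, for each $\delta>0$ and all long $x$,
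$$M(x)\ge\frac{R(x)}{2|x|^2}\ge R(x)^{1+\delta},$$
where the second inequality uses regularity. So $d(R,M)\le0$.

Every source of uncertainty $\beta'<1$ with respect to the fair coin is regular, so the extractor works on it. Theorem \ref{thm:upper} then gives $\eta\le1-\beta'$ on the fair coin, for every $\beta'<1$.
\end{proof}

The Lempel--Ziv construction in \cite{ZB} has $2^{O(m)}$ inputs, and hence positive efficiency. Its correctness claim \cite[Theorem 17]{ZB} is therefore false. Tuning its parameters to the source does not help.

\begin{Example}
For an integer $C$, stop reading when the Lempel--Ziv code has length $Cm$. There are at most $2^{C'm}$ inputs for some $C'$. So on a fair coin more than $2C'm$ bits are read with probability at most $2^{-C'm}$, which is summable in $m$. Now freeze all tosses at non-square positions. For almost every choice of their values, and for all $C$, the probability of reading more than $2C'm$ bits still tends to $0$. The frozen source is regular, so Theorem \ref{thm:false} applies to it. Yet its first $2C'm$ bits take only $2^{O(\sqrt m)}$ values. By (\ref{eq:count}), the error on this one source tends to $1$ for every choice of code lengths that are $O(m)$. \hfill$\Box$
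\end{Example}

\subsection{Finite-State Models}

A \emph{finite-state process} starts in a random state. At each step it draws an output bit and a next state from a law that depends only on the current state. Markov chains of any finite order and hidden Markov chains with finitely many states are examples.

\begin{Theorem}\label{thm:fs}
In Construction \ref{con}, take $n=m^2$ and let $\mathcal G$ consist of all processes with at most $q=\lfloor m^{1/3}\rfloor$ states. Then the conclusion of Corollary \ref{cor:main} holds for every non-atomic finite-state model $M$.
\end{Theorem}

\begin{proof}
A run consists of an initial state and fewer than $n$ transitions, each of which is one of $2q^2$ triples (state, bit, next state). Group runs by their initial state and their numbers of transitions of each kind. Runs in one group are equally likely under every model, so their maximum likelihoods sum to at most $1$. Since $G(x)$ is at most the sum of the maximum likelihoods of the runs that emit $x$, we get $Z\le qn^{2q^2}=2^{o(m)}$.

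A given $M$ belongs to $\mathcal G$ for large $m$. Its output from each reachable state is non-atomic. So for some $b$, every $b$-bit block has probability at most $1/2$ from every such state. Hence $k_n(M)\ge\lfloor n/b\rfloor\ge L$ for large $m$, and Theorems \ref{thm:correct} and \ref{thm:eff} apply.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

Both efficiency bounds reduce to counting inputs. A non-atomic model is an average of sources of uncertainty $\beta$, each of which can reach only $O(2^{(1-\beta)t})$ inputs of model probability at least $2^{-t}$. This gives the upper bound. For a known regular model, or an unknown non-atomic coin or finite-state model, stopping at likelihood $2^{-L}$ leaves at most $2^{L+o(m)}$ inputs. Under (\ref{eq:promise}), this gives the lower bound.

Our argument uses no result of \cite{ZB}, and three steps of that paper could not have been reused. First, its Lemma 2 asserts that error $\epsilon$ forces output entropy $m-O(1)$. A mixture of $U_m$ with a point mass of weight $\epsilon$ has entropy at most $(1-\epsilon)m+1$, so a constant error needs another argument, such as our Lemma \ref{lem:small}. Second, the proof of its Theorem 9 counts the parents of inputs as if they were prefix-free. Our factor $Z$ corrects this. Third, the proof of its Theorem 17 applies a Lempel--Ziv bound to every string. For a general stationary ergodic $M$ that bound holds only $M$-almost surely, and $R$ may be concentrated on the exceptional set.

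We have not revisited the corollaries of \cite{ZB} on expected input length, or its seedless constructions.

\begin{thebibliography}{99}

\bibitem{ZB} H. Zhou and J. Bruck, ``Efficiently extracting randomness from imperfect stochastic processes,'' arXiv:1209.0734, 2012. See also ``Variable-length extractors,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{vN} J. von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol. 12, pp. 36--38, 1951.

\bibitem{VV} S. Vembu and S. Verd\'u, ``Generating random bits from an arbitrary source: Fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 5, pp. 1322--1332, 1995.

\bibitem{HH} T. S. Han and M. Hoshi, ``Interval algorithm for random number generation,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 2, pp. 599--611, 1997.

\bibitem{SW} G. Seroussi and M. J. Weinberger, ``Optimal algorithms for universal random number generation from finite memory sources,'' arXiv:1412.2192, 2014.

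\bibitem{RT} J. Radhakrishnan and A. Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' \emph{SIAM J. Discrete Math.}, vol. 13, no. 1, pp. 2--24, 2000.

\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol. 56, no. 4, 2009.

\bibitem{CGH} B. Chor, O. Goldreich, J. H{\aa}stad, J. Friedman, S. Rudich, and R. Smolensky, ``The bit extraction problem or $t$-resilient functions,'' in \emph{Proc. 26th IEEE Symp. Found. Comput. Sci.}, 1985, pp. 396--407.

\bibitem{BP} C. J. Bishop and Y. Peres, \emph{Fractals in Probability and Analysis}. Cambridge Univ. Press, 2017, ch. 1.

\bibitem{Tun} B. P. Tunstall, ``Synthesis of noiseless compression codes,'' Ph.D. dissertation, Georgia Inst. Technol., 1967.

\bibitem{MN} N. Merhav and D. L. Neuhoff, ``Variable-to-fixed length codes provide better large deviations performance than fixed-to-variable length codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, no. 1, pp. 135--140, 1992.

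\bibitem{IK} N. Iri and O. Kosut, ``Fundamental limits of universal variable-to-fixed length coding of parametric sources,'' arXiv:1706.07582, 2017.

\bibitem{Sht} Y. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol. 23, no. 3, 1987.

\bibitem{RR} D. Ryabko and B. Ryabko, ``Predicting the outcomes of every process for which an asymptotically accurate stationary predictor exists is impossible,'' arXiv:1509.07776, 2015.

\end{thebibliography}

\end{document}
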